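# A Merging Algorithm for Simultaneous Linear Arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear arrangement with exponent $\alpha$, the vertices of a graph are placed on a line and an edge of length $d$ costs $d^\alpha$. We ask which exponents can be served by one arrangement, and at what price. We show that every weighted graph, directed or undirected, has an arrangement within a factor 12 of optimal for all nondecreasing concave costs at once. This covers the closed interval $0\le\alpha\le1$, from Minimum Feedback Arc Set to Minimum Linear Arrangement.

For undirected graphs we find, in randomized polynomial time, one arrangement that is $O(\sqrt{(\log n)/\alpha}+\mu(n))$-approximate for every $\alpha\in(0,1]$. Here $\mu(n)$ is any approximation ratio for Minimum Linear Arrangement. The previous guarantee was $O(\sqrt{\log n}/(\alpha(1-\alpha)))$.

The exponent 1 is a sharp threshold: serving an exponent above 1 together with any other exponent costs a polynomial factor in the worst case. For every fixed compact set of exponents in $(0,\infty]$, we determine the worst-case price for the corresponding norms up to a constant factor, for both undirected and directed weighted graphs.

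## 1 Introduction

Linear arrangement problems ask for an ordering of the vertices of a graph that keeps the edges short. They differ in how they charge for a long edge. In this paper, we study how much a good ordering must depend on that choice.

In Minimum Linear Arrangement the charge is the length of the edge. Rao and Richa [12] gave an $O(\log n)$-approximation. Charikar, Hajiaghayi, Karloff and Rao [4] and Feige and Lee [7] improved it to $O(\sqrt{\log n}\log\log n)$, and a recent preprint of Janfaza and Qaempanah [10] obtains $O(\sqrt{\log n})$. Polylogarithmic approximations are also known for the $\ell_2$ and $\ell_\infty$ norms of the lengths [3, 6].

Charikar, Makarychev and Makarychev [5] studied the charge $d^\alpha$ for $0<\alpha<1$. They proved that recursive use of the balanced separator algorithm of [2] has ratio $O(\sqrt{\log n}/(\alpha(1-\alpha)))$. (Rotter and Vygen [13] later found that the intended application to grids loses a logarithmic factor. The result on the line is unaffected.)

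As its authors point out, the algorithm of [5] never looks at $\alpha$, so one ordering serves all these exponents. However, their bound degenerates at both ends of the interval, even with exact separators. Do different exponents really conflict there? And what happens beyond 1? We have not found these questions in the literature.

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and positive weights $w_e$. An *arrangement* is a bijection $\phi:V\to\{1,\dots,n\}$. The length of an arc $e=(u,v)$ is $\ell_\phi(e)=(\phi(v)-\phi(u))_+$, so backward arcs are free. An undirected edge is treated as two opposite arcs, exactly one of which has positive length.

**Definition 1.1.** A *concave cost* is a nondecreasing concave function $c$ on the nonnegative integers with $c(0)=0$. We write
$$\mathrm{cost}_c(\phi)=\sum_{e}w_e\,c(\ell_\phi(e)).$$
For any $\alpha\ge0$, $\mathrm{cost}_\alpha$ is the same sum with $c(d)=d^\alpha$ for $d\ge1$ and $c(0)=0$.

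To include $\alpha=\infty$, we also use norms. Let $\|\phi\|_\alpha=\mathrm{cost}_\alpha(\phi)^{1/\alpha}$ for $0<\alpha<\infty$, let $\|\phi\|_\infty=\max_e\ell_\phi(e)$, and let $OPT_\alpha=\min_\phi\|\phi\|_\alpha$.

**Definition 1.2.** The *price* of a set $A\subseteq(0,\infty]$ is the least $R=R(n)$ such that every weighted undirected graph with at most $n$ vertices has an arrangement $\phi$ with $\|\phi\|_\alpha\le R\cdot OPT_\alpha$ for all $\alpha\in A$. The *directed price* is defined in the same way over weighted directed graphs.

**Our results.** Concave costs never conflict by more than a constant factor.

**Theorem 1.1.** *Every weighted graph, directed or undirected, has an arrangement $\phi$ such that*
$$\mathrm{cost}_c(\phi)\le12\min_\psi\mathrm{cost}_c(\psi)\quad\text{for every concave cost }c.$$
*If $\psi$ ranges only over a given list of arrangements, such a $\phi$ can be computed deterministically in time polynomial in the size of the graph and the list.*

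The algorithm selects a sequence of arrangements from the list and merges them as follows:

1. Order the vertices by the arrangement best suited to long distances.
2. Cut this order into blocks of a suitable width.
3. Reorder each block recursively, using the remaining arrangements.

Applying it to a suitable list gives an approximation algorithm. Let $\mu(n)$ be the ratio of a polynomial time algorithm for weighted Minimum Linear Arrangement on at most $n$ vertices.

**Theorem 1.2.** *Given a weighted undirected graph, a randomized polynomial time algorithm finds, with high probability, one arrangement with approximation ratio*
$$O\Big(\sqrt{(\log n)/\alpha}+\mu(n)\Big)$$
*for $\mathrm{cost}_\alpha$ for every $\alpha\in(0,1]$, and ratio $O(\log n+\mu(n))$ for every concave cost.*

With the algorithm of [10], the first ratio is $O(\sqrt{(\log n)/\alpha})$. This improves on [5] near both endpoints, even for a single exponent. For $\alpha=1-1/\sqrt{\log n}$ the ratio drops from $O(\log n)$ to $O(\sqrt{\log n})$. For $\alpha=1/\sqrt{\log n}$ it drops from $O(\log n)$ to $O(\log^{3/4}n)$.

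Next we determine the price of an arbitrary compact set of exponents. For $0<p<q\le\infty$ with $q>1$, put
$$\gamma(p,q)=\min\Big\{1,\ \frac{1-1/q}{1/p-1/q}\Big\}.$$

**Theorem 1.3.** *Fix a compact set $A\subseteq(0,\infty]$ with at least two elements, and let $q=\max A$. If $q\le1$, the price and the directed price of $A$ are $O(1)$. If $q>1$, then:*

*I. The price is $\Theta(n^\theta)$, where*
$$\theta=\max_{p\in A,\ p<q}\ \frac{\gamma(p,q)\,(1-p/q)}{\gamma(p,q)+1}.$$

*II. The directed price is $\Theta(n^{\vec\theta})$, where $p=\min A$ and*
$$\vec\theta=\frac{\gamma(p,q)\,(1-p/q)}{\gamma(p,q)+p/q}.$$

*The implied constants depend only on $A$.*

Some values are shown below.

| $A$ | $\{1,2\}$ | $\{1,\infty\}$ | $\{\frac12,2\}$ | $[\frac12,2]$ | $\{\frac12,\infty\}$ |
|---|---|---|---|---|---|
| $\theta$ | 1/4 | 1/2 | 3/16 | 1/4 | 1/3 |
| $\vec\theta$ | 1/3 | 1 | 3/7 | 3/7 | 1 |

In particular, a set of exponents has the same price as its worst pair, up to a constant factor. The upper bounds in Theorem 1.3 are existential. The matching lower bounds use weights, but we show that the price is already polynomial on unweighted trees of maximum degree three.

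The closest analogue of Theorem 1.1 that we know is in network design. Goel and Estrin [8] asked for one aggregation tree that is good for all concave costs, and Goel and Post [9] found one within a constant factor. We borrow from these papers the reduction to the costs $\min(d,t)$ and the idea of keeping solutions whose two cost components change geometrically. Stein and Wein [14] combined optimal schedules for two objectives in a similar spirit. Random cutting of an arrangement, and the charging of successive partitions in Section 3, follow [5].

**Directed Case.** The directed problem was introduced in [5]. Its endpoint $\alpha=0$ is Minimum Feedback Arc Set, and its endpoint $\alpha=1$ generalizes Minimum Storage–Time Product. Theorem 1.1 thus gives one ordering that nearly minimizes both the weight of the forward arcs and their total weighted length.

Section 2 presents the merging algorithm, and Section 3 proves Theorem 1.2. Section 4 treats exponents greater than one in undirected graphs. Section 5 gives the directed price and a directed approximation algorithm.

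## 2 Merging Arrangements

Everything in this section applies to directed graphs. We often use the fact that restricting an arrangement to a subset of the vertices, and renumbering, does not increase any length.

We begin with the cutting step. Given an arrangement $\psi$, a real *width* $D>0$ and a shift $a\in[0,D)$, put the vertex $v$ in block number $I(v)=\lfloor(\psi(v)+a)/D\rfloor$. For an arc $e=(u,v)$, let $N_e=(I(v)-I(u))_+$.

**Lemma 2.1.** *I. For any set $E'$ of arcs, we can find in polynomial time a shift with*
$$\sum_{e\in E'}w_eN_e\le\frac1D\sum_{e\in E'}w_e\ell_\psi(e).$$

*II. Let $\phi$ be obtained from $\psi$ by permuting the vertices within each block. An arc inside a block has length less than $D$ in $\phi$. A backward arc between different blocks remains backward. An arc with $N_e\ge1$ satisfies*
$$\ell_\phi(e)\le\min\{2DN_e,\ \ell_\psi(e)+2D\}.$$

*Proof.* For a uniformly random shift, $\mathbb E N_e=\ell_\psi(e)/D$. Each $I(v)$ changes at most once as $a$ runs over $[0,D)$, so there are at most $n+1$ shifts to try.

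Permuting within blocks preserves $I$ and moves each vertex by less than $D$. Two positions whose block numbers differ by $N$ are at distance less than $(N+1)D$. These facts give part II. ∎

For real $t>0$, define the *truncated cost*
$$T_\psi(t)=\sum_ew_e\min(\ell_\psi(e),t).$$

**Theorem 2.1.** *Given a nonempty list $\Psi$ of arrangements, we can compute in deterministic polynomial time an arrangement $\phi$ with $T_\phi(t)\le12\,T_\psi(t)$ for all $\psi\in\Psi$ and all $t>0$.*

*Proof.* A *candidate* consists of an arrangement $\psi\in\Psi$ and a threshold $\tau\in\{0,\dots,n\}$. An arc is *short* for this candidate if $\ell_\psi(e)\le\tau$, and *long* otherwise. Let $S$ be the total weighted length of the short arcs, and let $m$ be the total weight of the long arcs. For every $\psi$ and $t$, the threshold $\min(\lfloor t\rfloor,n)$ gives a candidate with
$$T_\psi(t)=S+mt.\tag{1}$$

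Round each nonzero $S$ and $m$ up to a power of two. Keep one candidate for each rounded pair that is minimal in the coordinatewise order. Threshold $0$ gives $S=0$, and threshold $n$ gives $m=0$. So the rounded pairs of the surviving candidates can be numbered to satisfy
$$0=S_0<S_1<\dots<S_k,\qquad m_0>m_1>\dots>m_k=0.$$
Let $\psi_i$ be the arrangement of survivor $i$, and let $E_i$ be its set of short arcs. For $1\le i\le k$, set
$$D_i=S_i/m_{i-1}.$$
The output $\phi$ is $\mathit{Merge}(V,k)$.

> **Subroutine** $\mathit{Merge}(U,i)$
>
> 1. Order $U$ by $\psi_i$. If $i=0$, return this order.
> 2. Cut this order into blocks of width $D_i$. Choose the shift by Lemma 2.1, applied to the arcs of $E_i$ inside $U$.
> 3. Replace each nonempty block $U'$ by $\mathit{Merge}(U',i-1)$, keeping the order of the blocks.

Say that an arc has level $i\ge1$ if a call with index $i$ puts its endpoints in different blocks. It has level $0$ if no call does. We bound the contribution of each level to $T_\phi(t)$.

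*Short arcs.* The arcs of $E_0$ are backward in $\psi_0$, since $S_0=0$. So those of level $0$ contribute nothing. For $i\ge1$, an arc of level $i$ in $E_i$ contributes at most
$$w_e\min(2D_iN_e,t)\le w_eN_e\min(2D_i,t).$$
The calls with index $i$ work on disjoint sets. Hence $\sum w_eN_e\le S_i/D_i=m_{i-1}$, where the sum is over all such arcs. Their total contribution is at most $m_{i-1}\min(2D_i,t)$.

*Long arcs.* Arcs of level $i$ outside $E_i$ have total weight at most $m_i$. There are none for $i=k$. For $i<k$, each lies inside a block of width $D_{i+1}$. Their total contribution is at most $m_i\min(D_{i+1},t)$.

Adding these bounds gives
$$T_\phi(t)\le\sum_{i=1}^km_{i-1}\big(\min(2D_i,t)+\min(D_i,t)\big)\le\sum_{i=1}^k\min(3S_i,\ 2m_{i-1}t).$$
Fix any $j$. Use the first term of the minimum for $i\le j$ and the second for $i>j$. The nonzero $S_i$ are distinct powers of two, and so are the nonzero $m_i$. Therefore
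$$T_\phi(t)\le6S_j+4m_jt.$$
For every original candidate there is a survivor $j$ with $S_j\le2S$ and $m_j\le2m$. So $T_\phi(t)\le12S+8mt$ for every candidate, and the theorem follows from (1). ∎

*Proof of Theorem 1.1.* Let $\Delta_t=c(t)-c(t-1)$. Put $a_t=\Delta_t-\Delta_{t+1}$ for $t<n$, and $a_n=\Delta_n$. These coefficients are nonnegative, and $c(d)=\sum_{t=1}^na_t\min(d,t)$ for $0\le d\le n$. Thus $\mathrm{cost}_c(\psi)=\sum_ta_tT_\psi(t)$, and Theorem 2.1 applies. For the existence statement, take the list of all arrangements. ∎

**Remark 2.1.** If $u$ precedes $v$ in every arrangement of the list, it also does so in $\phi$. Hence Theorem 1.1 remains true when all arrangements must respect given precedence constraints.

## 3 Approximation Algorithm for Concave Costs

In this section the graph is undirected. Let $F(t)=\min_\psi T_\psi(t)$, where the minimum is over all arrangements. The function $F(t)$ is nondecreasing and $F(t)/t$ is nonincreasing, because this holds for each $T_\psi$.

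### 3.1 Balanced Partitioning

We use the following result.

**Theorem 3.1** (Krauthgamer, Naor and Schwartz [11]). *Given a weighted graph on $kt$ vertices, where $k\ge2$, a randomized polynomial time algorithm finds a partition into parts of size at most $2t$. The weight it cuts is $O(\sqrt{\log(kt)\log k})$ times the minimum weight cut by a partition into $k$ parts of size $t$.*

By repetition, we may assume that with high probability all calls to randomized subroutines succeed.

**Lemma 3.1.** *Let $t\le n$ and $K\ge2$ be positive integers. A partition of $V$ into parts of size at most $2Kt$ can be refined, in randomized polynomial time, into parts of size at most $2t$. The newly cut edges have weight $O(\sqrt{\log n\log K})\,F(t)/t$.*

*Proof.* Let $\psi$ attain $F(t)$, and consider a part $U$ with $|U|>2t$. Cut the restriction of $\psi$ to $U$ into blocks of width $t$ with a random shift. There are at most $k=\lceil|U|/t\rceil+1\le2K+1$ blocks, and an edge is cut with probability at most $\min(\ell_\psi(e),t)/t$.

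Add isolated vertices to $U$ until it has $kt\le2n$ vertices. The blocks can then be completed to $k$ parts of size $t$. Apply Theorem 3.1 and sum over $U$. ∎

**Lemma 3.2.** *Given a partition into parts of size at most $2t$ that cuts weight $x$, we can compute an arrangement $\sigma$ with $T_\sigma(t')\le2\mu(n)F(t)+xt'$ for all $t'>0$.*

*Proof.* Run the algorithm for Minimum Linear Arrangement on each part, and concatenate the results. The cut edges contribute at most $xt'$.

Let $\psi$ attain $F(t)$. Its restriction to a part gives each edge in that part length at most $\min(\ell_\psi(e),2t)$. So the optimal linear arrangement costs of the parts sum to at most $2F(t)$. ∎

### 3.2 Algorithm

We build a list of arrangements and merge it.

> 1. For each $t=1,\dots,n$, apply Lemma 3.1 to $\{V\}$ with $K=n$. Add the arrangement given by Lemma 3.2 to the list.
> 2. For each $j=1,\dots,\lceil\log_2n\rceil$, do the following.
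>    - Set $K=2^j$ and $t_i=K^i$. Let $h$ be the least index with $t_h\ge n$, and set $P_h=\{V\}$.
>    - For $i=h-1,\dots,0$, obtain $P_i$ from $P_{i+1}$ by Lemma 3.1 with $t=t_i$.
>    - For each $P_i$, $0\le i\le h$, add the arrangement given by Lemma 3.2 to the list.
> 3. Return the arrangement $\phi$ given by Theorem 2.1.

*Proof of Theorem 1.2.* Step 1 ensures that $T_\phi(t)=O(\log n+\mu(n))F(t)$ for $t=1,\dots,n$. The claim for concave costs follows as in the proof of Theorem 1.1.

The arrangement obtained from $P_h$ settles the case $\alpha=1$. If $\alpha<1/\log_2n$, every arrangement is within a factor $n^\alpha<2$ of optimal.

For the remaining $\alpha$, consider iteration $j=\lceil1/\alpha\rceil$ of Step 2. Here $2\le K^\alpha\le4$, and the factor lost in Lemma 3.1 is $\kappa=O(\sqrt{(\log n)/\alpha})$. We claim that for all $t>0$,
$$\frac{T_\phi(t)}{12}\le2\mu(n)F(t)+\kappa\,t\sum_{i<h:\ Kt_i>t}\frac{F(t_i)}{t_i}.\tag{2}$$
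For $t\ge1$, compare $\phi$ with the arrangement obtained from $P_i$, where $i\le h$ is the largest index with $t_i\le t$. On $(0,1]$ both sides of (2) are proportional to $t$, so the claim holds there too.

We now use the identity
$$d^\alpha=\alpha(1-\alpha)\int_0^\infty\min(d,t)\,t^{\alpha-2}\,dt.$$
Let $J=\int_0^\infty F(t)t^{\alpha-2}dt$. The identity shows that $\alpha(1-\alpha)J\le\min_\psi\mathrm{cost}_\alpha(\psi)$.

Multiply (2) by $t^{\alpha-2}$ and integrate. Term $i$ of the sum contributes $\kappa$ times
$$\frac{F(t_i)}{t_i}\cdot\frac{(Kt_i)^\alpha}{\alpha}\le\frac{K^\alpha}{1-K^{-\alpha}}\int_{t_i/K}^{t_i}F(t)\,t^{\alpha-2}\,dt,$$
where we used that $F(t)/t$ is nonincreasing. These intervals of integration do not overlap. Therefore
$$\mathrm{cost}_\alpha(\phi)\le12\Big(2\mu(n)+\frac{\kappa K^\alpha}{1-K^{-\alpha}}\Big)\min_\psi\mathrm{cost}_\alpha(\psi).\tag{3}$$
Since $K^\alpha/(1-K^{-\alpha})\le8$, the theorem follows. ∎

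## 4 Exponents Greater than One

If $\max A\le1$, Theorem 1.1 bounds both prices by $12^{1/\min A}$. From now on, $q=\max A>1$. In this section we prove part I of Theorem 1.3.

### 4.1 Upper Bound

Let $\sigma$ be an arrangement that is within a factor 12 of optimal for all concave costs. We use $\sigma$ to repair another arrangement at short distances. The lemma holds for directed graphs too.

**Lemma 4.1.** *Let $\psi$ be an arrangement, let $B\ge\mathrm{cost}_1(\psi)$, and let $D>0$. There is an arrangement $\phi$ such that*
$$\|\phi\|_r\le\begin{cases}15^{1/r}\max\{OPT_r,\ B^{1/r}D^{1-1/r}\}&\text{for all }0<r<1,\\[2pt] 15\max\{\|\psi\|_r,\ B^{1/r}D^{1-1/r}\}&\text{for all }1\le r\le\infty.\end{cases}$$

*Proof.* Cut $\psi$ into blocks of width $D$ so that $\sum_ew_eN_e\le B/D$. Order each block by $\sigma$. By Lemma 2.1, an arc with $N_e=0$ now has length at most $\min(\ell_\sigma(e),D)$.

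For $r<1$ we have $(2DN_e)^r\le2D^rN_e$. Hence
$$\mathrm{cost}_r(\phi)\le12\,OPT_r^{\,r}+2BD^{r-1}.$$

For $r\ge1$, set $\eta_e=2D$ if $N_e\ge1$, and $\eta_e=\min(\ell_\sigma(e),D)$ otherwise. Then $\ell_\phi(e)\le\ell_\psi(e)+\eta_e$. Moreover, $\eta_e\le2D$ and $\sum_ew_e\eta_e\le2B+\mathrm{cost}_1(\sigma)\le14B$. By the triangle inequality,
$$\|\phi\|_r\le\|\psi\|_r+(14B)^{1/r}(2D)^{1-1/r}.\qquad∎$$

Now let the graph be undirected, and scale its edge weights to sum to 1. It is convenient to work with reciprocal exponents. For $x\ge0$, define
$$b_\psi(x)=\log_n\frac{n}{\|\psi\|_{1/x}},\qquad b(x)=\max_\psi b_\psi(x).$$
Thus $OPT_{1/x}=n^{1-b(x)}$.

Each $b_\psi$ is continuous and nondecreasing, with values in $[0,1]$, since $\|\psi\|_r$ is a power mean of numbers in $[1,n]$. Also, $b_\psi(x)/x$ is nonincreasing for $x>0$, since $\sum_ew_e(\ell_\psi(e)/n)^r$ is nonincreasing in $r$. The function $b$ inherits these properties.

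Let $X=\{1/r:r\in A\}$ and $z=\min X=1/q<1$. Write $\gamma_x=1$ for $x\le1$, and $\gamma_x=(1-z)/(x-z)$ for $x>1$. We have $\theta>0$, and the definition of $\theta$ gives
$$\gamma_x\,(1-z/x-\theta)\le\theta\qquad\text{for all }x\in X\setminus\{z\}.\tag{4}$$

Suppose first that $b(1)(1-z)\le\theta$. Then for $z\le x\le1$,
$$b_\sigma(x)\ge x\,b_\sigma(1)\ge z\,b(1)-\log_n12\ge b(x)-\theta-\log_n12.$$
So $\sigma$ has ratio at most $12n^\theta$ for exponents in $[1,q]$. It has ratio at most $12^{1/r}$ for each $r<1$, and we are done.

Otherwise, let $y$ be the smallest number in $[z,1]$ with
$$b(y)(1-z/y)\ge\theta,$$
where $z/y$ is read as $0$ when $z=0$. By continuity, equality holds unless $y=z=0$. Let $\psi$ be optimal for the exponent $1/y$, and put $\beta=b(y)$. We show that Lemma 4.1, applied to $\psi$ with a suitable width, serves all of $A$.

*Step 1: $\psi$ serves the exponents of $A$ that are at least 1.* For $x>y$, the monotonicity of $b(x)/x$ gives
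$$\beta\ge\theta+b(x)\,z/x.\tag{5}$$
Hence $b(x)-\beta\le1-z/x-\theta$ for these $x$. For $x\le y$ we have $b(x)\le\beta$. Together with (4), this yields
$$\gamma_x\,(b(x)-\beta)\le\theta\qquad\text{for all }x\in X.\tag{6}$$

We claim that $b_\psi(x)\ge b(x)-\theta$ for all $x\in X$ with $x\le1$. If $x\ge y$, then $b_\psi(x)\ge\beta$, and the claim follows from (6). If $x<y$, then equality holds in the definition of $y$, and
$$b_\psi(x)\ge\beta x/y\ge\beta z/y=\beta-\theta\ge b(x)-\theta.$$

*Step 2: a bound on chords.* Let $x'<1<x''$ belong to $X$, and write $1=\lambda x'+(1-\lambda)x''$. We claim that
$$\lambda b(x')+(1-\lambda)b(x'')\le\beta+\theta.\tag{7}$$

If $x'\le y$, then $b(x')\le\beta\le b(x'')$, and
$$1-\lambda=\frac{1-x'}{x''-x'}\le\frac{1-z}{x''-z}=\gamma_{x''}.$$
So (7) follows from (6).

If $x'>y$, put $\xi=b(x')/x'\in[0,1/x']$. Then $b(x'')\le\min(1,\xi x'')$, and $\beta\ge\theta+\xi z$ by (5). It suffices to show that
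$$\lambda\xi x'+(1-\lambda)\min(1,\xi x'')-\xi z\le2\theta.$$
As a function of $\xi$, the left side is linear on $[0,1/x'']$ and on $[1/x'',1/x']$. Its values at $0$, $1/x''$ and $1/x'$ are
$$0,\qquad\frac{1-z}{x''}=\gamma_{x''}\Big(1-\frac z{x''}\Big),\qquad1-\frac z{x'}.$$
Each is at most $2\theta$ by (4). This proves (7).

*Step 3: the width.* Set
$$m=\inf_{x'\in X,\ x'<1}\frac{\beta+\theta-b(x')}{1-x'}.$$
This number is finite because $z<1$, and nonnegative by (6). We have
$$b(x)\le\beta+\theta+m(x-1)\qquad\text{for all }x\in X.$$
For $x<1$ this follows from the definition of $m$. For $x=1$ it is (6). For $x>1$ it follows from (7) with $x''=x$, since $\lambda/(1-\lambda)=(x-1)/(1-x')$.

Take $B=n^{1-\beta}$ and $D=Bn^m$. Since $y\le1$, we have $\mathrm{cost}_1(\psi)\le\|\psi\|_{1/y}=B$. For every $x\in X$,
$$B^xD^{1-x}=n^{1-\beta-m(x-1)}\le n^\theta\,OPT_{1/x}.$$
Lemma 4.1 and Step 1 now bound the price by $15^{\max(1,\,1/\min A)}\,n^\theta$. ∎

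### 4.2 Lower Bound

It suffices to treat a pair $p<q$ with $q>1$. Let $\gamma=\gamma(p,q)$. Every nonnegative random variable $H$ satisfies
$$\mathbb EH\le\|H\|_p^{\gamma}\,\|H\|_q^{1-\gamma}.\tag{8}$$
For $p\ge1$ this is the monotonicity of power means. For $p<1$ it is Hölder's inequality, since $\gamma/p+(1-\gamma)/q=1$.

Place $N=tM$ vertices in $t\ge2$ rows and $M\ge2$ columns. Make each row a path and each column a clique. Spread a total weight of $1$ evenly over the row edges, and a total weight of $N^{-p}$ evenly over the column edges. Listing the vertices row by row shows that $OPT_p\le2^{1/p}$. Listing them column by column shows that $OPT_q\le2t$.

Let $\phi$ be any arrangement, and put $R=\max(\|\phi\|_p,\|\phi\|_q/t)$. Then $\phi$ has ratio $\Omega(R)$ for one of the two exponents.

The mean length of a column edge is at most $N^{p/q}Rt$. If this mean is at least $N/8$, then $R\ge N^{1-p/q}/(8t)$.

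Suppose instead that it is less than $N/8$. Two independent uniform vertices $(i,j)$ and $(i',j')$ are at expected distance $(N^2-1)/(3N)\ge N/4$ in $\phi$. The expected distance between $(i,j')$ and $(i',j')$ is less than $N/8$. So the expected distance between $(i,j)$ and $(i,j')$ is at least $N/8$. The last distance is at most the total length of row $i$. Hence the mean length of a row edge is at least $N/(8M)=t/8$. Applying (8) to the length of a random row edge gives $t/8\le R^\gamma(Rt)^{1-\gamma}$.

In either case,
$$R\ge\tfrac18\min\{t^\gamma,\ N^{1-p/q}/t\}.$$
For large $n$, take $t=\lceil n^{(1-p/q)/(1+\gamma)}\rceil$ and $M=\lfloor n/t\rfloor$. Then $n/2\le N\le n$ and $R=\Omega(n^{\gamma(1-p/q)/(1+\gamma)})$. This completes the proof of part I. ∎

The location of the threshold does not depend on weights.

**Proposition 4.1.** *Fix $0<p<q\le\infty$ with $q>1$. There are arbitrarily large unweighted trees of maximum degree three on which every arrangement has ratio $n^{\Omega(1)}$ for $p$ or for $q$.*

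*Proof.* Take $t$ paths of $M$ vertices each, and join their first vertices by another path, the *spine*. Thus $n=tM$. Scale all weights to $1/n$, and let $p'=\max(p,1)$. The row and column orders give $OPT_p=O(M^{1-1/p'})$ and $OPT_q\le t$.

Let $\phi$ have ratio at most $R$ for both exponents. The total length of the spine is $O(Rt^2M^{1/q})$. If this length is at least $n/8$, then $R=\Omega(M^{1-1/q}/t)$.

Otherwise, consider two random vertices, which are joined through their two paths and the spine. Their expected distance is at least $n/4$, so the $t$ paths have mean total length at least $n/16$. Hence $\|\phi\|_1\ge t/16$, and (8) gives $R=\Omega\big((t/M^{1-1/p'})^\gamma\big)$.

Since $p'<q$, the choice $t=\lceil M^{1-(1/p'+1/q)/2}\rceil$ makes both bounds $n^{\Omega(1)}$. ∎

## 5 Directed Version

We first prove part II of Theorem 1.3. Let $p=\min A$, $\gamma=\gamma(p,q)$ and $\rho=p/q$. If $q=\infty$, then $\vec\theta=1$. For finite $q$, the formula simplifies to
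$$\vec\theta=\frac{q-p}{q+p}\quad(p\ge1),\qquad\vec\theta=\frac{(q-1)(q-p)}{q^2-p}\quad(p<1).$$

*Lower bound.* Take the directed cycle with arcs $(v_{i+1},v_i)$ of weight $1/(n-1)$ each, for $1\le i<n$, and a closing arc $(v_1,v_n)$ of weight $(a/n)^p$. The order $v_1,\dots,v_n$ gives $OPT_p\le a$. The reverse order gives $OPT_q\le1$.

Let $\phi$ have ratio at most $R$ for both exponents. The cycle visits positions $1$ and $n$, so its lengths sum to at least $n-1$. If the closing arc has length at least $(n-1)/2$, then
$$R\ge\|\phi\|_q\ge a^\rho n^{1-\rho}/4.$$
Otherwise the other arcs have mean length at least $1/2$, and (8) gives $1/2\le(Ra)^\gamma R^{1-\gamma}$. With $a=n^{-(1-\rho)/(\gamma+\rho)}$, both cases give $R\ge n^{\vec\theta}/4$.

*Upper bound.* All lengths lie in $\{0\}\cup[1,n]$. So for $0\le r\le r'<\infty$,
$$\mathrm{cost}_r(\psi)\le\mathrm{cost}_{r'}(\psi)\le n^{r'-r}\mathrm{cost}_r(\psi).\tag{9}$$
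An arrangement minimizing $\mathrm{cost}_0$ therefore has ratio at most $n$ for every finite norm, and by taking a limit also for $r=\infty$. This settles the case $q=\infty$.

For finite $q$, put $s=q(1-\vec\theta)$. The formulas above give $\vec\theta\le1-1/q$, so $s\ge1$. Let $\psi$ be optimal for the exponent $s$, and let $B=\mathrm{cost}_s(\psi)$. By (9),
$$\mathrm{cost}_r(\psi)\le Bn^{(r-s)_+},\qquad OPT_r^{\,r}\ge Bn^{-(s-r)_+}.\tag{10}$$
Define the concave function
$$g(r)=\vec\theta\,r-(s-r)_+.$$
For $s\le r\le q$ we have $r-s\le\vec\theta r$. Hence (10) gives $\|\psi\|_r\le n^{\vec\theta}OPT_r$ for every $r\le q$ with $g(r)\ge0$.

If $p\ge1$, then $s=2pq/(p+q)$ and $g(p)=0$. Since $g$ is increasing, $\psi$ itself serves all of $[p,q]$.

If $p<1$, put $\delta=\vec\theta q/(q-1)$. Substituting the value of $\vec\theta$ shows that $g(r)=\delta(r-1)$ at both $r=p$ and $r=q$. By concavity, $g(r)\ge\delta(r-1)$ on $[p,q]$. In particular, $g\ge0$ on $[1,q]$, so $\psi$ serves these exponents. With $D=n^\delta$, (10) also gives
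$$BD^{r-1}\le Bn^{g(r)}\le n^{\vec\theta r}\,OPT_r^{\,r}\qquad\text{for }p\le r\le q.$$
Since $\mathrm{cost}_1(\psi)\le B$, Lemma 4.1 yields an arrangement with ratio at most $15^{1/p}n^{\vec\theta}$ on all of $[p,q]$. ∎

Finally, we adapt the algorithm of Section 3. It shows that exponents close to 1 need lose no more than the exponent 1 itself, apart from the cost of finding separators.

**Theorem 5.1.** *Suppose that $\mathrm{cost}_1$ can be approximated within $\vec\mu(n)$ in polynomial time on unweighted directed graphs with at most $n$ vertices. Then on such graphs a randomized polynomial time algorithm finds, with high probability, one arrangement with ratio $O(\sqrt{\log n}/\alpha+\vec\mu(n))$ for $\mathrm{cost}_\alpha$ for every $\alpha\in(0,1]$.*

*Proof.* As in [5], use ordered partitions and count only the forward arcs between parts. Lemma 3.2 holds with $\vec\mu$ in place of $\mu$, if we concatenate the parts in their given order.

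We need Lemma 3.1 only for $K=2$. Let $\psi$ attain $F(t)$, and let $2t<|U|\le4t$. The restriction of $\psi$ to $U$ has at least $t/2$ prefixes containing between one third and two thirds of $U$. For a random such prefix, an arc $e$ leaves it with probability at most $2\min(\ell_\psi(e),t)/t$.

The directed separator algorithm of Agarwal, Charikar, Makarychev and Makarychev [1] finds a cut with $\Omega(|U|)$ vertices on each side. Its number of forward arcs is $O(\sqrt{\log n})$ times the minimum over cuts with at least $|U|/3$ vertices on each side. A constant number of rounds of such cuts reduces all parts to size at most $2t$. Each round cuts $O(\sqrt{\log n})F(t)/t$ forward arcs in total.

Run Step 2 of the algorithm in Section 3.2 with $j=1$ only, and merge the resulting list. The derivation of (3) is unchanged, now with $K=2$ and $\kappa=O(\sqrt{\log n})$. Since $2^\alpha/(1-2^{-\alpha})=O(1/\alpha)$, the theorem follows for $\alpha<1$. The arrangement obtained from $P_h$ covers $\alpha=1$. ∎
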